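# Opportunistic Mobile Data Offloading with Deadlines: An Efficient Approximation Scheme for Arbitrary Access Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile user can save cellular traffic by sending data through WiFi access points that have limited capacities and are available independently with known probabilities. Each data item has a deadline and may be scheduled at several access points. Gao et al. posed the offline problem of maximizing the expected amount of offloaded data, and stated an approximation ratio of 2. General assignment methods give $e/(e-1)+\varepsilon$, and the published approximation schemes that we know of require every access point to be available with certainty. We present the Pooled Data Offloading (PDO) algorithm, which is deterministic and achieves the ratio $1+\varepsilon$ in time $f(\varepsilon)\,|I|^{O(1)}$, where $|I|$ is the input length. Sizes, deadlines, capacities and probabilities are arbitrary, and no constraint is relaxed. The function $f$ is very large, and it cannot be made polynomial in $1/\varepsilon$ unless P = NP. We also show that the greedy algorithm of Gao et al. has no constant ratio, and we derive a price-dependent guarantee for heterogeneous WiFi prices.

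**Index Terms**—approximation scheme, deadline constraints, mobile data offloading, replication, unreliable knapsacks.

## 1 Introduction

Cellular uploads are always possible but expensive. WiFi uploads are cheap, but a moving user stays near each access point (AP) only briefly and may fail to connect. A user whose data items have deadlines must therefore decide how to spend scarce and uncertain WiFi capacity. Scheduling an item at several APs raises its chance of being offloaded, but takes room from other items.

Gao, Xiao, Wu, Han, Huang and Zhao [1] formalized this trade-off. Their main offline result (Theorem 3 of [1]) states that a greedy algorithm, FDO, has approximation ratio 2. A routine adaptation of the linear programming method for separable assignment [2] gives $e/(e-1)+\varepsilon\approx1.582$, and we know of no better published guarantee for the general problem. Approximation schemes have been published for special cases in which all probabilities equal 1: without deadlines [3], [4], and with deadlines and equal capacities [5].

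Uncertainty changes the problem in two ways. First, copies of an item become useful, and their joint value is not additive. Second, an item may need an unbounded number of copies at APs of small probability, so its choices cannot be enumerated.

We overcome both difficulties by cutting the instance into blocks that can be optimized separately. The blocks trade capacity through *pools*, in which an item requests an amount of probability rather than a particular AP. The pools are so few that local search balances their supply and demand almost optimally. Our contributions are as follows:

- We give a deterministic efficient polynomial-time approximation scheme (EPTAS) for the offline utility maximization problem of [1], with arbitrary independent access probabilities (Theorems 2 and 3). A fully polynomial scheme is impossible unless P = NP (Theorem 1).
- We give instances on which the ratio of FDO is unbounded. Thus the ratio 2 stated in [1] does not hold for that algorithm.
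- For WiFi prices in $[c_{\min},c_{\max}]$ and a cellular price $C>c_{\max}$, we approximate the expected saving within $(1+\varepsilon)(C-c_{\min})/(C-c_{\max})$ (Theorem 4).

These results concern approximability. The dependence on $\varepsilon$ is too large for deployment, and we report no simulations.

Section 2 defines the problem. Section 3 presents and analyzes PDO, and Section 4 treats transmission costs. Section 5 reviews related work, and Section 6 concludes.

## 2 Model and Problem Formulation

### 2.1 Offloading Model

We use the model of [1]. There are $n$ indivisible data items, and item $i$ has size $s_i>0$ and deadline $t_i$. There are $m$ offloading opportunities. Opportunity $j$ occurs at time $\tau_j$, has capacity $q_j>0$, and is available with probability $p_j\in(0,1]$, independently of the others. We have $\tau_1<\dots<\tau_m$, and all numbers are rational. For a set $Y$ of items, $s(Y)$ is its total size.

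### 2.2 Problem Formulation

***Definition 1.*** [*Solution*] An operation $(i,j)$ is *admissible* if $\tau_j\le t_i$ and $s_i\le q_j$. A *solution* $\Phi$ is a set of admissible operations in which the load $\sum_{i:(i,j)\in\Phi}s_i$ of every opportunity $j$ is at most $q_j$.

***Definition 2.*** [*Utility*] The offloading probability of item $i$ and the utility of $\Phi$ are
$$\rho_i(\Phi)=1-\prod_{j:(i,j)\in\Phi}(1-p_j),\qquad \mathcal U(\Phi)=\sum_i s_i\rho_i(\Phi).$$

Problem (P2) of [1] asks for a solution of maximum utility. We denote this maximum by OPT.

Splitting according to the first available opportunity gives
$$\rho_i(\Phi)=\sum_{j:(i,j)\in\Phi}\varrho_{ij}(\Phi),\qquad \varrho_{ij}(\Phi)=p_j\prod_{l<j:\,(i,l)\in\Phi}(1-p_l).\tag{1}$$
If $P_i=\sum_{j:(i,j)\in\Phi}p_j$ is the *total probability* of item $i$, then
$$\frac{P_i}{1+P_i}\le1-e^{-P_i}\le\rho_i(\Phi)\le P_i.\tag{2}$$
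Lowering one $p_j$ by $x$ lowers $\rho_i$ by at most $x$. In particular, deleting $(i,j)$ loses at most $s_ip_j$. We write $y^+=\max\{y,0\}$.

## 3 Offline Data Offloading

### 3.1 Problem Hardness Analysis

The following limit is inherited from the multiple subset sum problem [6].

***Theorem 1.*** Problem (P2) has no fully polynomial approximation scheme unless P = NP.

*Proof*: In 3-Partition, $3m$ integers in $(q/4,q/2)$ with sum $mq$ must be split into $m$ sets of sum $q$. This is NP-hard even when $q$ is polynomial in $m$ [7]. Use the integers as sizes, and place $m$ opportunities with $p_j=1$ and $q_j=q$ before all deadlines. Utilities are integers, and $\mathrm{OPT}=mq$ exactly when the partition exists. A ratio of $1+1/(mq)$ would decide this. ■

### 3.2 The Basic Solution

Fix $\varepsilon\in(0,1]$. Let $R$ be the least power of two with $R\ge328/\varepsilon$, and put
$$K=R^3,\qquad T=R^{12},\qquad\theta=1/T,\qquad G=T^T.$$
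A *constant* is a quantity bounded in terms of $\varepsilon$ alone.

The solution has three phases. The first extracts a core on which an additive error is affordable. The second divides the core into blocks and pools. The third chooses a plan for each block.

#### 3.2.1 The Core

*Core opportunities.* In rounds $a=1,\dots,R$ we build a solution $\Psi_a$ and a set $Z_a$ of opportunities. Round $a$ starts from the empty solution and uses only opportunities outside $Z_1\cup\dots\cup Z_{a-1}$. It processes the items in nonincreasing order of size. Each item joins, one by one, the admissible opportunities whose current load is at most $q_j/2$. It stops when its total probability reaches $R$ or no such opportunity remains.

The item always fits, because a nonempty opportunity already holds an item at least as large. Let $Z_a$ be the set of opportunities whose final load exceeds $q_j/2$.

Now fix $a$, and put
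$$Z=Z_1\cup\dots\cup Z_{a-1},\qquad Q=\sum_{j\in Z}p_jq_j,\qquad u_i=1-\rho_i(\Psi_a).$$
For every solution $\Phi$ that uses only $Z$, the union $\Psi_a\cup\Phi$ is a solution, and
$$\mathcal U(\Psi_a\cup\Phi)=\mathcal U(\Psi_a)+\sum_iu_is_i\rho_i(\Phi).\tag{3}$$

*Core items.* In rounds $b=1,\dots,K$ we build a set $X_b$ of items, and a menu of item sets for each $j\in Z$. Round $b$ uses only items outside $X_1\cup\dots\cup X_{b-1}$. Each of them has a counter, initially 0, and is *fresh* while its counter is below $1/K$. We process each $j\in Z$, in time order, as follows.

1. Give each fresh item admissible for $j$ the profit $u_is_i$, rounded down to a multiple of $q_j/(nK)$.
2. For $l=1,\dots,K$, find a minimum-size set of these items with rounded profit at least $lq_j/K$, using the knapsack dynamic program [8]. The menu of $j$ consists of the empty set and the sets found that have size at most $q_j$. Its elements are called *fillers*.
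3. Add $p_j$ to the counter of every item that occurs in the menu.

Let $X_b$ be the set of items that are no longer fresh when the round ends.

***Definition 3.*** [*Core Problem*] Fix $a$ and $b$, and let $X=X_1\cup\dots\cup X_{b-1}$. A *core solution* gives each $j\in Z$ a set $Y_j\subseteq X$ of admissible items and a filler $F_j$ from its round-$b$ menu, with $s(Y_j)+s(F_j)\le q_j$. Its value is
$$\sum_{i\in X}u_is_i\Big(1-\prod_{j:\,i\in Y_j}(1-p_j)\Big)+\sum_{j\in Z}\phi_j(F_j),\qquad \phi_j(F)=p_j\sum_{i\in F}u_is_i.$$
The optimal value is $V^*$. The *completion* of the core solution is $\Psi_a\cup\{(i,j):j\in Z,\ i\in Y_j\cup F_j\}$.

The *weight* of $i\in X$ is $s_i$, and the weight of $j\in Z$ is $p_jq_j$. Deleting an item or an opportunity from a core solution loses at most its weight. When working on a nonempty core, we scale sizes and capacities so that the total weight is 1, and "item" means an item of $X$.

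#### 3.2.2 Blocks and Pools

*Bands.* Put $\gamma_0=G^{-8\cdot4^T}$ and $\gamma_{l+1}=\gamma_l^4$. The intervals $(\gamma_l^4,\gamma_l]$ with $0\le l<T$ are disjoint. Hence for one of them, say $(\gamma^4,\gamma]$, the items and opportunities whose size or capacity lies in it weigh at most $\theta$. Delete them. The elements above this interval are *large*, and those below it are *small*.

For an offset $o\in\{0,\dots,T-1\}$, let $L_k=\gamma^4T^{o}G^{1-k}$ for $k\ge1$. The sets $\bigcup_k(\theta L_k,L_k]$ are disjoint for different offsets. Choose $o$ so that the items with sizes in this set weigh at most $\theta$, and delete those items.

*Band* $k\ge1$ consists of the small elements with size or capacity in $(L_{k+1},L_k]$. Band 0 consists of the large elements. Empty bands are ignored. The deletions ensure that
$$s_i\le\theta q_j\quad\text{if the band index of $i$ exceeds that of $j$.}\tag{4}$$
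If the band index of $i$ is less than that of $j$, then $(i,j)$ is not admissible.

*Classes.* An opportunity is *heavy* if $p_j\ge\theta$, and *light* otherwise. Round each heavy probability down to a multiple of $\theta^2$, leaving the weights and the values $\phi_j$ unchanged. Heavy opportunities with the same probability form a *class*, and all light opportunities form one more class. There are at most $T^2$ classes.

*Blocks.* The algorithm tries every $B\in\{G^{8\cdot4^l}:0\le l<T\}$. Each choice satisfies
$$B\ge G^8,\qquad\gamma\le B^{-4},\qquad L_1\le\gamma^3.\tag{5}$$
Sort band $k\ge1$ by time, using deadlines for items and putting opportunities first in ties. Give each item length 1 and each opportunity length $p_j$. Cut the sequence into *atoms*, closing an atom as soon as its length reaches 1. An atom has length less than 2 and contains at most one item.

Number the atoms from 0. For a power of two $M$, an *$M$-run* consists of the atoms with numbers in $[xM,(x+1)M)$, for an integer $x$. Its left and right halves correspond to the two halves of this interval. The *blocks* of the band are its nonempty $B$-runs. Band 0 forms a single *top block*.

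*Pools.* A pool $g$ has *members*, which are items, and *suppliers*, which are opportunities of one class. Member $i$ has a *volume* $\omega_{ig}\ge s_i$. A supplier contributes *slots*, each of which provides some volume and occupies some of the supplier's capacity. There are three kinds of pools.

- **Size pools.** Take an $M$-run of band $k\ge1$ with $M>B^4$ and a nonempty right half. Sort the items of its right half by nondecreasing size, and cut them into groups of $\lceil\sqrt M\rceil$ items, the last possibly smaller. Each group and class define a pool, supplied by the opportunities of that class in the left half. Every member and every slot has volume $L_k$. A slot occupies capacity equal to the largest size in the group.
- **Deadline pools.** For band $k\ge1$, sort the items of all bands of index greater than $k$ by nonincreasing deadline. Cut them into groups, closing a group when its total size reaches $\sqrt{L_k}$. Each group and class define a pool. Its suppliers are the band-$k$ opportunities of that class that meet every deadline in the group. Here $\omega_{ig}=s_i$, and a slot of any volume $v\ge0$ occupies capacity $v$.
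- **Top pools.** Each large heavy opportunity forms a *window* by itself. Cut the large light opportunities, in time order, into further windows, closing a window when its total probability reaches $\theta$. Each window and each $\ell\in\{0,\theta\gamma,2\theta\gamma,\dots,1\}$ define a pool, supplied by that window. Its members are the small items whose deadline is met by the whole window. Here $\omega_{ig}=s_i$, and a slot has volume $\ell$ and occupies capacity $\ell$.

The ordered list of groups formed from one run, or from one band's deadline order, is called a *family*. We put $L(g)=L_k$ for a size or deadline pool of band $k$, and $L(g)=L_1$ for a top pool.

The algorithm also tries every assignment of a *quota* $H_g\in\{0,\gamma^3,2\gamma^3,\dots,1\}$ to each top pool. A choice of $B$ and the quotas is a *guess*.

#### 3.2.3 Plans

***Definition 4.*** [*Configuration*] A configuration of opportunity $j$ consists of a filler, a *local set* of admissible items from the block of $j$, and slots in pools that $j$ supplies. At most one slot belongs to a deadline or top pool. Together these parts occupy capacity at most $q_j$.

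In band $k\ge1$, each size slot occupies more than $L_k/G$. A configuration there has at most $G-1$ size slots, and so provides total volume at most $GL_k$.

***Definition 5.*** [*Plan*] A plan for a block gives each of its heavy opportunities a configuration, and each light one a finite probability distribution over configurations. It also gives each of its items $i$ a *request* $r_{ig}\ge0$ in each pool of which $i$ is a member. We require:

1. $\sum_gr_{ig}\le T$ for each item $i$.
2. In a heavy pool of probability $p$, every request is a multiple of $p$.
3. In a top pool, $r_{ig}\le H_g$.
4. For the top block, $\sum_jp_j\Pr[j\text{ has a slot in }g]=H_g$ for every top pool $g$.

To value a plan, we define three quantities for each item $i$:

- $\alpha_i=\sum_{j\text{ light}}p_j\Pr[i\text{ is in the local set of }j]$.
- $\beta_i$ is the sum of its requests in light pools.
- $\eta_i$ is the product of $1-p_j$ over the heavy $j$ whose local set contains $i$, multiplied by $(1-p)^{r_{ig}/p}$ for each heavy pool $g$ of probability $p$.

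Let $E(x)=(1+\theta)^{-\lfloor T\min\{x,T\}\rfloor}$. This rational step function satisfies $E(x)\ge e^{-x}$. The *value* of the plan is
$$\sum_iu_is_i\big(1-\eta_iE(\alpha_i)E(\beta_i)\big)+\sum_j\mathbb E[\phi_j(F_j)].$$

A *profile* $\pi$ consists of one plan per block. Its value $\mathrm{val}(\pi)\in[0,1]$ is the sum of the plan values. Let $v_{jg}$ be the total volume of the slots of $j$ in $g$. We define the demand and supply of a pool, and the score of the profile, by
$$D_g=\sum_i\omega_{ig}r_{ig},\qquad S_g=\sum_jp_j\mathbb E[v_{jg}],\qquad \mathrm{score}(\pi)=\mathrm{val}(\pi)-\sum_g(D_g-S_g)^+.$$
We call $(D_g-S_g)^+$ the *shortage* of $g$.

### 3.3 The Detailed Algorithm

*Prices.* We smooth the shortage. Let
$$\mu_g=B^{3/2}L(g),\qquad \psi_g(y)=\max_{0\le\lambda\le1}\big(\lambda y-\mu_g\lambda^2/2\big).$$
The function $\psi_g$ is convex, and $y^+-\mu_g/2\le\psi_g(y)\le y^+$. Its derivative $\min\{1,y^+/\mu_g\}$ is $(1/\mu_g)$-Lipschitz. A profile has *potential* and *prices*
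$$\mathcal P(\pi)=\mathrm{val}(\pi)-\sum_g\psi_g(D_g-S_g),\qquad\lambda_g=\psi_g'(D_g-S_g).$$
If a plan contributes $y_g$ to $D_g-S_g$, its *net value* is its value minus $\sum_g\lambda_gy_g$.

***Lemma 1.*** Given prices in $[0,1]$ and a block of weight $w$, one can find a plan whose net value is within $2\theta w$ of the best, or detect that the block has no plan. The time is a constant times a polynomial of fixed degree.

*Proof*: A configuration of $j$ earns $\phi_j(F_j)+p_j\sum_g\lambda_gv_{jg}$. Its *pattern* is its local set, together with the top pool in which it has a slot, if any. A block contains at most $\max\{B,1/\gamma\}$ items, and there are constantly many top pools (Lemma 3 below). So $j$ has constantly many patterns.

For each pattern that fits, we find one configuration whose earnings are within $2\theta p_jq_j$ of the best. In the top block, we simply try all fillers. In band $k\ge1$, we make two simplifications.

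- Only a deadline pool of highest price is needed. Restricting its slot volume to multiples of $\theta q_j$ loses at most $\theta p_jq_j$.
- Rounding the prices of size pools down to multiples of $\theta/G^2$ loses at most $p_jGL_k\theta/G^2\le\theta p_jq_j$. For each rounded price, only a pool whose slots occupy the least capacity is needed.

Constantly many configurations remain, and we try them all.

A block has at most $\max\{2BT,T/\gamma\}$ heavy opportunities. Enumerate their patterns. For each item, enumerate $\lfloor T\min\{\alpha_i,T\}\rfloor$, $\lfloor T\beta_i\rfloor$, and its total request in each heavy class. There are constantly many choices, and each determines the values of the items.

Since prices are nonnegative, we may assume that $\beta_i$ is a multiple of $\theta$. Each item meets its total in each class at minimum cost by using pools in nondecreasing order of $\lambda_g\omega_{ig}$, subject to conditions 2 and 3.

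It remains to choose the distributions of the light opportunities over their patterns. This is a linear program. It maximizes expected earnings subject to the enumerated lower bounds on the $\alpha_i$ and, in the top block, condition 4. Return the best plan over all feasible choices. ■

We call this plan the block's *response*.

*Packing.* A profile is converted into a core solution as follows. Every opportunity keeps the filler and the local set of its configuration, and its slots are filled pool by pool.

In a heavy pool of probability $p$, *layer* $l\ge1$ consists of the members with $r_{ig}\ge lp$. Place the nonempty layers one after another into the suppliers that have slots in the pool. Placing $i$ uses volume $\omega_{ig}$. Move to the next supplier whenever the next item does not fit or a layer ends. Stop when the items or the suppliers run out.

In a light pool with $D_g>0$, put
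$$J_g=\begin{cases}\max\{D_g,S_g\}&\text{for a top pool,}\\ \max\{D_g,S_g,TGL(g)\}&\text{otherwise.}\end{cases}$$
For a configuration that provides volume $v>0$ to $g$, let $x_i=r_{ig}v/J_g$. Then $\sum_i\omega_{ig}x_i\le v$. Moreover $x_i\le1$: in a top pool $r_{ig}v\le H_g\ell=S_g$, and otherwise $r_{ig}v\le TGL(g)$.

Write $x$ as a convex combination of polynomially many vertices of
$$\Big\{z:\ 0\le z_i\le1,\ \sum_i\omega_{ig}z_i\le v\Big\}.$$
This is possible in polynomial time for any explicitly given rational polytope [9]. A vertex has at most one fractional coordinate. In a size pool it has none, since $v$ is a multiple of the common volume $L_k$. Draw a vertex according to the combination and round it down to obtain a set of members.

Each light opportunity, independently of the others, draws a configuration and then draws these sets. If $x_{ij}$ is the probability that $j$ carries $i$, the expected core value is
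$$\sum_iu_is_i\Big(1-\prod_j(1-p_jx_{ij})\Big)+\sum_j\mathbb E[\phi_j(F_j)].\tag{6}$$
This expression can still be computed exactly after some draws have been fixed. We fix the draws one at a time without decreasing it, so the procedure is deterministic.

**Algorithm 1** The PDO Algorithm

```
Require: items, opportunities, ε.   Ensure: a solution Φ.
 1: for a = 1,…,R and b = 1,…,K do
 2:   Build Ψ_a and the core; record Ψ_a as a candidate.
 3:   if the core is empty then continue.
 4:   Scale the core; form its bands, classes and windows.
 5:   for each guess under which the top block has a plan do
 6:     Form the N blocks and the pools.
 7:     Give the top block its response to zero prices,
        and give every other block the empty plan.
 8:     while replacing one block's plan by its response to the
        current prices raises the potential by at least θ/N do
 9:       Make this replacement and update the prices.
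10:     Pack the profile; record the completion as a candidate.
11: return the candidate of largest utility.
```

***Theorem 2.*** PDO is deterministic, returns a feasible solution, and runs in time $f(\varepsilon)|I|^{O(1)}$, where the exponent does not depend on $\varepsilon$.

*Proof*: Every supplier of a pool meets the deadlines of its members. The items placed in slots occupy no more capacity than the slots do.

No opportunity receives an item twice. Fillers are disjoint from $X$. Items of other bands enter through the single deadline or top slot. An item of the same block can enter only through the local set. For any other item of the same band, at most one run has the opportunity in its left half and the item in its right half, so at most one size pool connects them. Within a pool, a heavy supplier receives items from one layer only, and a light supplier receives a set. Thus the packing is a core solution, and its completion is feasible.

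There are constantly many cores and guesses. The numbers of blocks and pools are at most a constant times a polynomial of fixed degree. The potential starts at a nonnegative value, because there are no requests, and it never exceeds 1. Step 9 is therefore executed at most $TN$ times per guess.

We use vertex solutions of the linear programs in Lemma 1. Their constraints do not depend on the prices, so encoding lengths do not grow from one iteration to the next. ■

### 3.4 Examples

The following instances show why copies must be coordinated. Take $m\ge2$ opportunities with $\tau_j=j$, $p_j=1/2$ and $q_j=1$. Item 1 has size 1 and deadline $m$. Another $m2^m$ items have size $2^{-m}$ and deadline $m+1$.

FDO (Algorithm 1 of [1]) handles items in deadline order and adds each one wherever it fits. It therefore puts item 1 into all $m$ opportunities. A later item displaces existing operations only if its own gain exceeds their contribution. Each copy of item 1 contributes $2^{-m}$, whereas a small item would gain $2^{-m-1}$. No replacement occurs, and FDO obtains utility $1-2^{-m}$.

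Giving each opportunity $2^m$ distinct small items yields utility $m/2$. The ratio of FDO thus exceeds $m/2$. This contradicts Theorem 3 of [1] already for $m=4$, and the ratio is unbounded as $m$ grows.

### 3.5 Performance Analysis

We first show that it suffices to solve the core with a small additive error. Lemma 2 uses the original units and probabilities.

***Lemma 2.*** There are $a$ and $b$ for which the core has total weight at most $6R^{11}\mathrm{OPT}$, and every core solution of value at least $V^*-\delta$ has a completion of utility at least $(1-26/R)\mathrm{OPT}-\delta$.

*Proof*: *Weight.* In $\Psi_a$, every item has $P_i<R+1$. By (2),
$$\sum_{j\in Z_a}p_jq_j\le2\sum_is_iP_i\le2(R+2)\,\mathcal U(\Psi_a)\le2(R+2)\mathrm{OPT}.$$
Hence $Q\le6R^2\mathrm{OPT}$ for every $a$. The items in the menu of $j$ have total size at most $Kq_j$. Summing size times counter over all items gives $s(X_b)/K\le KQ$. So the core weighs at most $(K-1)K^2Q+Q\le K^3Q\le6R^{11}\mathrm{OPT}$.

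*Choice of $a$.* Take an optimal solution, and credit opportunity $j$ with $\sum_is_i\varrho_{ij}$, summed over the items it carries. By (1), the credits sum to OPT, and deleting opportunities does not lower the remaining credits. The sets $Z_a$ are disjoint, so for some $a$, deleting $Z_a$ leaves a solution $\Phi'$ of utility at least $(1-1/R)\mathrm{OPT}$.

Let $\Phi$ be the restriction of $\Phi'$ to $Z$, and consider an item $i$. If it reached total probability $R$ in $\Psi_a$, then $\rho_i(\Psi_a)\ge1-1/R$. Otherwise it joined every admissible opportunity outside $Z\cup Z_a$, since their loads never exceeded half their capacities. In that case $\Psi_a\cup\Phi$ contains all its operations in $\Phi'$. In both cases $\rho_i(\Psi_a\cup\Phi)\ge(1-1/R)\rho_i(\Phi')$, and so
$$\mathcal U(\Psi_a\cup\Phi)\ge(1-2/R)\mathrm{OPT}.\tag{7}$$

*Choice of $b$.* Put $A=\sum_iu_is_i\rho_i(\Phi)$, which is at most $Q$. The sets $X_b$ are disjoint, so for some $b$ the items of $X_b$ contribute at most $Q/K$ to $A$. Discard them.

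Let $O_j$ be the set of items outside $X\cup X_b$ that $\Phi$ assigns to $j$. By (2), these items together contribute at most $\sum_j\phi_j(O_j)$. They were fresh throughout round $b$. Rounding their profits loses at most $q_j/K$, and rounding the target to a multiple of $q_j/K$ loses at most as much again. Hence the menu contains a filler $F_j$ with
$$s(F_j)\le s(O_j),\qquad\phi_j(F_j)\ge\phi_j(O_j)-2p_jq_j/K.$$
It follows that $V^*\ge A-3Q/K$.

*Completion.* Suppose that $i\in F_j$ in some core solution. Since $i$ was fresh when $j$ was processed, the earlier opportunities of $Z$ that carry $i$ have total probability below $1/K$. By (1), the fillers contribute at least $(1-1/K)\sum_j\phi_j(F_j)$ to the sum in (3). This loses at most $Q/K$.

By (3) and (7), the completion has utility at least $(1-2/R)\mathrm{OPT}-4Q/K-\delta$. Finally, $4Q/K\le24\,\mathrm{OPT}/R$. ■

Lemmas 3–7 concern a core scaled to total weight 1. We begin by counting blocks and pools.

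***Lemma 3.*** The following bounds hold.

(a) If band $k\ge1$ has $N_k$ blocks, then $\sum_kN_kL_k\le3G/B$.

(b) There are at most $2T^2/\gamma^2$ top pools.

(c) Each family of band $k$ can be assigned a number $\sigma$ such that it has at most $\sigma/L_k$ groups, each of total volume at most $\sigma$. These numbers sum to at most $21G/B^2$.

(d) The sum of $L(g)$ over all size and deadline pools is at most $21T^2G/B^2$.

*Proof*: Suppose that band $k$ has weight $w_k$ and $n_k$ atoms. Its total length is at most $w_k/L_{k+1}$, so $n_k\le1+w_k/L_{k+1}$. Therefore
$$\sum_kn_kL_k\le2L_1+G\le2G.$$
Since $N_k\le n_k/B+1$, part (a) follows from (5).

The large opportunities have total probability at most $1/\gamma$. There are thus at most $T/\gamma+1$ windows, each with $T/\gamma+1$ pools. This proves (b).

For (c), take $\sigma=2\sqrt M L_k$ for the family of an $M$-run, and $\sigma=2\sqrt{L_k}$ for a deadline family. The bounds on the groups follow from their construction, since a right half has at most $M/2$ items and all items have total size at most 1. At most $2n_k/M$ of the $M$-runs have a nonempty right half. Summing over powers of two $M$, we obtain
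$$\sum\sigma\le4\sum_kn_kL_k\sum_{M>B^4}M^{-1/2}+2\sum_k\sqrt{L_k}\le\frac{20G}{B^2}+4\sqrt{L_1}\le\frac{21G}{B^2}.$$
Part (d) follows because there are at most $T^2$ classes. ■

The next lemma is a weighted form of linear grouping [10].

***Lemma 4.*** Let groups $1,\dots,r$ have demands $d_1,\dots,d_r\in[0,\Delta]$, and put $e_l=d_1+\dots+d_l$, with $e_0=0$. Consider tokens, each with an index in $\{1,\dots,r\}$ and a mass in $(0,L]$. Suppose that their total mass is $e_r$, and that those of index at most $l$ have mass at most $e_l$ for every $l$. Then each token can be discarded or given to a group of strictly smaller index so that the total unmet demand is at most $\Delta+rL$.

*Proof*: Lay the tokens consecutively on $(0,e_r]$ in order of index. Give a token to group $l$ if its right endpoint lies in $I_l=(e_{l-1}+\Delta,e_l+\Delta]$. Discard it if that endpoint is at most $\Delta$.

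A token of index $l$ has its right endpoint at or before $e_l\le e_{l-1}+\Delta$, so it can only go to a group of smaller index. All tokens that meet $I_l$, except at most one, go to group $l$. The unmet demand of that group is thus at most $L$ plus the length of $I_l\setminus(0,e_r]$. These lengths sum to at most $\Delta$. ■

***Lemma 5.*** For some guess there is a profile of score at least $V^*-16\theta$.

*Proof*: We start from an optimal core solution.

*Step 1: trimming.* The deletions of Section 3.2.2 lose at most $2\theta$. Rounding lowers each heavy $p_j$ by at most $\theta p_j$, and so loses at most $\theta$. We then delete three kinds of operations.

First, if an item has total probability above $T$, delete its operations until the total lies in $(T-1,T]$. By (2), it still fails with probability at most $\theta$. The total loss is at most $\theta$.

Second, for an operation within one band $k\ge1$, let its *span* be the least $M$ such that one $M$-run contains both its item and its opportunity. The intervals $(B,B^4]$ are disjoint for the $T$ choices of $B$. Also, the sum of $s_ip_j$ over all operations is at most 1. Choose $B$ so that deleting the operations with span in $(B,B^4]$ loses at most $\theta$, and delete them.

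Third, delete $(i,j)$ if $i$ is small, $j$ is large, and the window of $j$ contains a time later than $t_i$. For each item this involves at most one window. That window is light and has total probability below $2\theta$, so the loss is at most $2\theta$.

The trimmed solution has value at least $V^*-7\theta$.

*Step 2: requests.* Keep the fillers, and put operations within a block into local sets. Each large $j$ opens one top slot, whose volume is the total size of its small items rounded down to a multiple of $\theta\gamma$. Each operation $(i,j)$ between different blocks adds $p_j$ to one request $r_{ig}$, as follows.

- If $j$ is large, $g$ is the pool of its top slot.
- If $j$ is in band $k\ge1$ and $i$ is in another band, $g$ is the deadline pool of band $k$ determined by the group of $i$ and the class of $j$.
- Otherwise the span is some $M>B^4$. Since $\tau_j\le t_i$, the corresponding $M$-run has $j$ in its left half and $i$ in its right half. Then $g$ is the size pool of this run determined by the group of $i$ and the class of $j$.

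Conditions 1 and 2 hold, and $\eta_i$ is exactly the probability that all heavy copies of $i$ fail.

Consider a set of light opportunities with total probability $x\le T$, and put $z=x/(1-\theta)$. Then $\prod_j(1-p_j)\ge e^{-z}$. Using $T\ln(1+\theta)\ge1-\theta$ and the convexity of the exponential, we get
$$E(x)\le(1+\theta)e^{-(1-\theta)x}\le\theta+e^{-(1-2\theta)z}\le3\theta+e^{-z}.$$
Apply this to $\alpha_i$ and to $\beta_i$. The value of the plans is then at least $V^*-13\theta$.

*Step 3: top pools.* Their total shortage is at most $\sum_{j\text{ large}}p_j\theta\gamma\le\theta$. Let $H_g^*$ be the total probability of the opportunities with a slot in $g$. Then $r_{ig}\le H_g^*\le1$. Choose $H_g$ by rounding $H_g^*$ down to a multiple of $\gamma^3$. This changes nothing for heavy pools, since $\theta^2$ is a multiple of $\gamma^3$.

In a light top pool with $H_g^*>0$, keep each slot with probability $H_g/H_g^*$, and multiply all requests by the same factor. Conditions 3 and 4 now hold, and no shortage increases. Each request falls by at most $\gamma^3$. By Lemma 3(b), each $\beta_i$ falls by at most $2T^2\gamma\le\theta$. Hence $E(\beta_i)$ rises by at most $\theta$, and the value remains at least $V^*-14\theta$.

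*Step 4: the other pools.* Fix a family of band $k$ and a class. We apply Lemma 4 to the demands of the corresponding pools, with $\Delta=T\sigma$ and $L=L_k$.

For the family of a run, each operation $(i,j)$ that contributed to these demands gives a token of mass $p_jL_k$, indexed by the group of $i$. The tokens of each index have mass equal to that group's demand. If the token is given to a group, $j$ opens a slot in that group's pool. The group precedes that of $i$, so the slot occupies at most $s_i$.

For a deadline family, consider a band-$k$ opportunity $j$ of the class that carries items of other bands, with total size $v>0$. It gives one token of mass $p_jv$, whose index is the largest group index among those items. The hypotheses of Lemma 4 hold, because a token of index at most $l$ represents demand from groups $1,\dots,l$ only. If the token is given to a group, $j$ opens a slot of volume $v$ in that group's pool. Every deadline in this earlier group is at least the deadline of an item carried by $j$, so $j$ is a supplier.

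In both cases the slots occupy no more capacity than the operations they replace. The shortage for the family and class is at most $(T+1)\sigma$. By Lemma 3(c) and (5), these shortages total at most $21T^2(T+1)G/B^2\le\theta$. The score is therefore at least $V^*-16\theta$. ■

***Lemma 6.*** Let $\pi$ be the profile at the end of the local search, and let $\pi^*$ be any profile for the same guess. Then $\mathrm{score}(\pi)\ge\mathrm{score}(\pi^*)-5\theta$.

*Proof*: A block of band $k\ge1$ has at most $B$ items, and its opportunities have total probability at most $2B$. Any plan for it contributes total demand at most $BTL_k$ and total supply at most $2BGL_k$. Its contribution vector thus satisfies $\|y\|_1\le3BGL_k$. Every pool that the block can affect has $\mu_g\ge B^{3/2}L_k$.

Use the prices of $\pi$. By the Lipschitz bound on $\psi_g'$, changing the plan of such a block $h$ raises the potential by at least the gain in net value minus
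$$\kappa_h=\frac{(6BGL_k)^2}{2B^{3/2}L_k}=18G^2\sqrt B\,L_k.$$
For the top block we may take $\kappa_h=0$, because it makes no requests and condition 4 fixes its supply. By Lemma 3(a) and (5), $\sum_h\kappa_h\le54G^3/\sqrt B\le\theta$.

At termination, no response raises the potential by $\theta/N$ or more. If $w_h$ is the weight of block $h$, Lemma 1 gives
$$\mathrm{net}(\pi_h^*)-\mathrm{net}(\pi_h)\le\theta/N+\kappa_h+2\theta w_h.$$
Since each $\psi_g$ is convex,
$$\mathcal P(\pi^*)-\mathcal P(\pi)\le\sum_h\big(\mathrm{net}(\pi_h^*)-\mathrm{net}(\pi_h)\big)\le4\theta.$$
By Lemma 3(b), Lemma 3(d) and (5),
$$\sum_g\mu_g\le\frac{21T^2G}{\sqrt B}+2T^2B^{3/2}\gamma\le\theta.$$
So every profile satisfies $\mathrm{score}\le\mathcal P\le\mathrm{score}+\theta$, and the claim follows. ■

***Lemma 7.*** Packing a profile $\pi$ yields a core solution of value at least $\mathrm{score}(\pi)-2\theta$.

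*Proof*: Let $r'_{ig}=\sum_jp_j\Pr[i\text{ is placed in }j\text{ through }g]$, before the draws are fixed. We bound the *deficit* $\sum_i\omega_{ig}(r_{ig}-r'_{ig})$ of each pool.

Put $\xi_g=0$ for a size pool. For any other pool, put $\xi_g=\theta\sum_jp_jq_j\Pr[j\text{ has a slot in }g]$. A configuration has at most one deadline or top slot, so $\sum_g\xi_g\le\theta$. We claim that $r'_{ig}\le r_{ig}$, and that the deficit is at most
$$(D_g-S_g)^++\xi_g+\begin{cases}0&\text{for a top pool,}\\TGL(g)&\text{otherwise.}\end{cases}\tag{8}$$

Consider a heavy pool of probability $p$. Item $i$ occurs in $r_{ig}/p$ layers, so $r'_{ig}\le r_{ig}$. If all layers are placed, the deficit is zero. Otherwise the procedure has left every supplier, for one of two reasons.

- The next item did not fit. This wastes no volume in a size pool, and at most $\theta q_j$ in another pool, by (4).
- A layer ended. In a size or deadline pool, this happens at most $T/p$ times and wastes at most $GL(g)$ each time. In a top pool, $r_{ig}\le H_g\le p$, so there is only one layer, and it was not finished.

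Multiplying the wasted volume by $p$ proves (8).

In a light pool, the vectors $x$ give item $i$ the amount $r_{ig}S_g/J_g\le r_{ig}$. The deficit at this stage is $D_g(1-S_g/J_g)\le J_g-S_g$. By (4), rounding the vertices down adds at most $\xi_g$. This again proves (8).

By Lemma 3(d), the last terms in (8) sum to at most $21T^3G^2/B^2\le\theta$. The total deficit is thus at most $\sum_g(D_g-S_g)^++2\theta$.

Let $\delta_i$ and $\delta_i'$ be the sums of $r_{ig}-r'_{ig}$ over heavy and light pools, respectively. In (6), the heavy factors of item $i$ have product at most $\eta_i+\delta_i$. Its light factors have product at most
$$e^{-(\alpha_i+\beta_i-\delta_i')}\le E(\alpha_i)E(\beta_i)+\delta_i'.$$
Both products lie in $[0,1]$, so the item loses at most $s_i(\delta_i+\delta_i')$ relative to its value in the plan. Since $s_i\le\omega_{ig}$, the total loss is at most the total deficit.

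The fillers keep their expected value. Neither fixing the draws nor restoring the unrounded probabilities lowers the value. ■

***Theorem 3.*** For every instance of Problem (P2) and every $\varepsilon\in(0,1]$, the solution $\Phi$ returned by PDO satisfies
$$\mathrm{OPT}\le(1+\varepsilon)\,\mathcal U(\Phi).$$

*Proof*: Take $a$ and $b$ from Lemma 2. If the core is empty, the candidate $\Psi_a$ is the completion of its optimal solution. Otherwise take the guess from Lemma 5. By Lemmas 5–7, the packed solution has value at least $V^*-23\theta$ in the scaled core.

In either case, the error in the original units is at most $23\theta\cdot6R^{11}\mathrm{OPT}=138\,\mathrm{OPT}/R$. Lemma 2 now gives
$$\mathcal U(\Phi)\ge(1-164/R)\mathrm{OPT}\ge(1-\varepsilon/2)\mathrm{OPT}\ge\frac{\mathrm{OPT}}{1+\varepsilon}.\qquad■$$

## 4 Extension

### 4.1 The Extended Problem

Let $C$ be the cellular price per unit of data. Suppose that opportunity $j$ charges $c_j\in[c_{\min},c_{\max}]$, where $0\le c_{\min}\le c_{\max}<C$. Following [1], the expected saving and the expected cost are
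$$\mathcal C(\Phi)=\sum_{(i,j)\in\Phi}s_i(C-c_j)\varrho_{ij}(\Phi),\qquad f_{cost}(\Phi)=C\sum_is_i-\mathcal C(\Phi).$$
With equal prices, the HDO algorithm of [1] behaves like FDO on the instances of Section 3.4. Its ratio for the saving is therefore also unbounded.

### 4.2 Performance Analysis

***Theorem 4.*** The output of PDO approximates the maximum saving within
$$(1+\varepsilon)\frac{C-c_{\min}}{C-c_{\max}}.$$
If all WiFi prices equal $c>0$, it approximates the minimum cost within $1+\varepsilon(C-c)/c$.

*Proof*: By (1), every solution satisfies $(C-c_{\max})\,\mathcal U\le\mathcal C\le(C-c_{\min})\,\mathcal U$. Together with Theorem 3, this proves the first claim.

With equal prices, the cost of the output exceeds the minimum by $(C-c)(\mathrm{OPT}-\mathcal U(\Phi))\le\varepsilon(C-c)\sum_is_i$. The minimum cost is at least $c\sum_is_i$, which proves the second claim. ■

For sufficiently small $\varepsilon$, the first ratio is below 2 whenever $c_{\max}<C/2$. The second gives an EPTAS for the cost minimization problem (P1) of [1] when $C/c$ is bounded.

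## 5 Related Work

The model, its NP-hardness, and the FDO and HDO algorithms are due to Gao et al. [1]. They also study an online version, which we do not address.

When all probabilities equal 1, replication is useless and the problem becomes a multiple subset sum problem. Caprara et al. [6] gave a polynomial-time approximation scheme (PTAS) for equal capacities without deadlines. Chekuri and Khanna [3] gave a PTAS for multiple knapsack, and Jansen [4] gave an EPTAS. The closest scheme to ours is the PTAS of Kellerer et al. [5] for equal-capacity bins with inclusive assignment sets, which correspond to deadlines. All of these pack each item at most once and have a linear objective.

Fleischer et al. [2] obtained the ratio $e/(e-1)+\varepsilon$ for separable assignment with knapsack constraints by independently rounding a configuration linear program. Their method adapts to (P2) through the bound $\rho_i\le\min\{1,P_i\}$. Fairstein et al. [11] obtained the same ratio for monotone submodular multiple knapsack. Their objective depends only on which items are packed, whereas ours also depends on where the copies are placed.

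We use several established ideas: profit scaling [8], linear grouping [10], and the shifting technique of deleting the cheapest of several disjoint parts [12]. The principle that many small nonconvex agents behave almost convexly underlies the duality gap bounds of Aubin and Ekeland [13]. Liu et al. [14] and Bonnans et al. [15] developed it algorithmically for aggregative games and optimization, and Lemma 6 is an argument of this kind. Our contribution is the core reduction and the system of blocks and probability pools, which make this principle applicable to replicated items under hard capacities and deadlines.

## 6 Conclusion

We have shown that the offline utility maximization problem of [1] has a deterministic EPTAS for arbitrary sizes, deadlines, capacities and independent access probabilities. It has no fully polynomial scheme unless P = NP. Two questions remain open. The first is whether the dependence on $\varepsilon$ can be made practical. The second is whether the saving under heterogeneous prices has an approximation scheme. In that problem the time order of an item's copies matters, and our pools do not preserve it.
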